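# Finite-Horizon Growth of Product Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a compact product family of operators with an invariant cone, the joint and the lower spectral radii are known to be attained at single operators. We find what remains of this fact for products of a given length $k$. If the maximal spectral radius $\rho$ is positive, then the largest norm of a product is within a constant factor of the norm of the $k$th power of one operator. Up to a constant factor, it is also given by one convex problem. The operator may depend on $k$; the factors depend on the family, but not on $k$. If the uncertainty sets are also semialgebraic, we obtain exact asymptotics $c\,k^{\alpha}\rho^k$ for the maximal growth, measured by a strictly positive functional. Here $\alpha$ is rational and $c$ is periodic in $k$. For the smallest products the constant-factor theorem is false. In dimension $n\ge2$ the best power can lose a factor $k^{n-1-\varepsilon}$, and the exponent $n-1$ is optimal.

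**Keywords:** nonnegative matrix, product family, joint spectral radius, lower spectral radius, resolvent, dynamic programming

**AMS 2020 subject classification:** 15B48, 15A60, 90C39.

## 1 Introduction

This paper deals with the largest and the smallest products of $k$ linear operators taken from a compact family $\mathcal M$. We assume that $\mathcal M$ is a *product family*. The model example is a set of nonnegative matrices whose rows are chosen independently from given compact sets. Nesterov and Protasov [10], extending a theorem of Blondel and Nesterov [2], proved that the joint and the lower spectral radii of such a family equal the maximal and the minimal spectral radius of its members. Both are also given by convex relaxations. Kozyakin [7] carried the equalities of the radii over to hourglass sets of matrices, and fast algorithms were developed in [6].

These theorems say that switching between operators gains at most a factor $\exp(o(k))$ in $k$ steps. For *finite* product families of nonnegative matrices much more is known. Rothblum and Whittle [12] found one matrix whose powers have the best exponential and polynomial growth in every coordinate. Related bounds and expansions are due to Sladký [13] and Zijm [15, 16], and Bondarenko [4] treated minimization. Bui [5] showed that the polynomial factor has an integer exponent for every finite set of nonnegative matrices with positive joint spectral radius, and left infinite sets open. For infinite compact product families, the exponent can be fractional, and no fixed matrix need have the optimal growth (Example 1). For general families of matrices, the polynomial factor can be very irregular; see [14] and the references there.

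We determine the maximal growth up to a constant factor for every compact product family with maximal spectral radius $\rho>0$. The problem is stated in Section 2. In Sections 3 and 4 we prove our main result, Theorem 3:
$$
\max_{A_1,\dots,A_k\in\mathcal M}\|A_k\cdots A_1\|\ \asymp\ \max_{A\in\mathcal M}\|A^k\|\ \asymp\ \frac{\rho^k}{k}\,\omega\Big(\rho+\frac\rho k\Big).
$$
Here $\omega$ is the optimal value of a convex problem, and the constants depend on the family but not on $k$. For all large $k$, one power dominates all products of length $k$ in the order of the cone, up to a constant factor, when they are applied to a fixed interior vector. The corresponding statement for matrices covers the hourglass sets too. In Section 5 we find exact asymptotics when the uncertainty sets are semialgebraic. Section 6 shows the limits of these statements. In particular, the symmetry between maximization and minimization in [10] is lost: in minimization, switching can gain a factor $k^{n-1-\varepsilon}$ in dimension $n$.

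Two of our tools are borrowed. The partition of coordinates by their growth rates comes from [12, 13, 15]. The idea of comparing horizon $k$ with discount rate $1/k$, and of using Puiseux series to build approximate trajectories, comes from the work of Bewley and Kohlberg on stochastic games [1].

We now fix the notation. Let $K$ be a closed, convex, solid and pointed cone in a finite-dimensional space $E$, and let $K^*$ be its dual. We write $x\preceq y$ if $y-x\in K$, and we fix $e\in\operatorname{int}K$ and $e_*\in\operatorname{int}K^*$. In $\mathbb R^n$ we use entrywise inequalities and absolute values, the maximum norm with its operator norm, and the vector of ones $\mathbf 1$. The letters $c,C$ denote positive constants, which may depend on the family, the norms and the fixed vectors, but never on $k$. The relation $a\asymp b$ means $ca\le b\le Ca$.

The operators $Q$ with $QK\subseteq K$ form a closed cone, on which $\langle e_*,Qe\rangle$ vanishes only at $Q=0$. Hence, on this cone,
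$$
\|Q\|\asymp\langle e_*,Qe\rangle. \tag{1.1}
$$

The passage from resolvents to powers will rest on the following bounds. It is essential that they do not depend on how small the positive entries of the matrix are.

**Lemma 1** *Let $A$ be a nonnegative $n\times n$ matrix with $\rho(A)\le1$ and $\|A\|\le M$, where $M\ge1$. Put $\nu=n!$, $q=n^2\nu$ and $D=n^{q+\nu}$.*

1. *For all integers $k,s$ with $0\le s\le k/q$, we have $A^{k+\nu s}\le DA^k$.*

2. *There are $C$ and $d$, depending only on $n$ and $M$, such that*
$$
A^{k+j}\mathbf 1\le C\,(1+j/k)^d A^k\mathbf 1,\qquad k\ge1,\ j\ge0.
$$

**Proof:**
Put $H=A^s$. An entry of $H^{q+\nu}$ is the sum of the weights of at most $D$ walks of length $q+\nu$. The weight of a walk is the product of the entries of $H$ along it. A closed walk of length $\ell$ has weight at most $1$, because the diagonal entries of $H^\ell$ do not exceed $\rho(H^\ell)\le1$.

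Take a walk of length $q+\nu$ and cut its first $q$ steps into $n\nu$ segments of $n$ steps. In each segment choose a closed subwalk, of length between $1$ and $n$. Some length $\ell$ occurs at least $\nu$ times. Deleting $\nu/\ell$ subwalks of this length gives a walk of length $q$ with the same ends and no smaller weight. Thus $H^{q+\nu}\le DH^q$. Multiplication by $A^{k-qs}$ proves Item 1.

Now let $l\ge1$ and $0\le j\le\max\{1,\lfloor l/q\rfloor\}$. Then
$$
A^{l+j}\mathbf 1\le DM^{\nu}A^l\mathbf 1 .
$$
For $j\le1$ this is clear. Otherwise, write $j=\nu s+j'$ with $0\le j'<\nu$, and use $A^{j'}\mathbf 1\le M^\nu\mathbf 1$ and Item 1. Since $\max\{1,\lfloor l/q\rfloor\}\ge l/(2q)$, we can pass from the exponent $k$ to any exponent $k+j$ in at most $1+\ln(1+j/k)/\ln(1+\frac1{2q})$ such steps. This proves Item 2. □

## 2 Optimization problems with a finite horizon

Let $\mathcal M$ be a nonempty compact family of operators preserving $K$, and let $\mathcal M^k$ be the set of its products of length $k$. Denote by $\rho^*$ and $\rho_*$ the maximal and the minimal spectral radius in $\mathcal M$. We compare the values
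$$
S^*(k)=\max_{\Pi\in\mathcal M^k}\|\Pi\|,\qquad P^*(k)=\max_{A\in\mathcal M}\|A^k\|,
$$
and also the values $S_*(k)$ and $P_*(k)$, defined with minima. Obviously $S_*(k)\le P_*(k)\le P^*(k)\le S^*(k)$.

Following [10], fix vectors $B_1,\dots,B_N\in K$ and nonempty compact *uncertainty sets* $\mathcal F_1,\dots,\mathcal F_N\subset K^*$. The corresponding *product family* is
$$
\mathcal M=\{BF:\ F_j\in\mathcal F_j,\ j=1,\dots,N\},\qquad By=\sum_{j=1}^Ny_jB_j,\quad (Fx)_j=\langle F_j,x\rangle. \tag{2.1}
$$
By [10, Theorem 4], for such a family
$$
S^*(k)^{1/k}\to\rho^*,\qquad S_*(k)^{1/k}\to\rho_*. \tag{2.2}
$$
Moreover, $\rho^*$ is the infimum of those $\lambda$ for which some $x\in\operatorname{int}K$ satisfies $Ax\preceq\lambda x$ for all $A\in\mathcal M$. We measure the size of this certificate by the convex problem
$$
\omega(\lambda)=\min_{x\in K}\{\langle e_*,x\rangle:\ \lambda x-Ax-e\in K\ \ \forall A\in\mathcal M\},\qquad\lambda>\rho^*. \tag{2.3}
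$$

Most of our arguments use only one property of product families, which is familiar in dynamic programming.

**Assumption 1** *For every $x\in K$, the set $\{Ax: A\in\mathcal M\}$ has a greatest element, denoted by $Tx$.*

For the family (2.1), this element is found by maximizing each $\langle F_j,x\rangle$ separately. The compact hourglass sets of [7] also satisfy the assumption. Indeed, for $x>0$ apply the axiom H2 of that paper to a matrix maximizing $\langle\mathbf 1,Ax\rangle$. By compactness, the property extends to $x\ge0$ and to Hausdorff limits of such sets.

The map $T$ is monotone, positively homogeneous and subadditive. By induction, $T^kx$ is the greatest of the vectors $\Pi x$, $\Pi\in\mathcal M^k$. The next lemma is the classical policy improvement argument.

**Lemma 2** *Let Assumption 1 hold, $\lambda>\rho^*$ and $b\in K$. The equation $\lambda v=Tv+b$ has a unique solution $v\in K$. It is the greatest of the vectors $(\lambda-A)^{-1}b$, $A\in\mathcal M$, and the least vector $u\in K$ with $\lambda u\succeq Tu+b$.*

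**Proof:**
The operators $(\lambda-A)^{-1}=\sum_{j\ge0}\lambda^{-j-1}A^j$ preserve $K$. Let $\bar A$ maximize $\langle e_*,(\lambda-A)^{-1}b\rangle$ over $\mathcal M$. Put $v=(\lambda-\bar A)^{-1}b$ and $g=Tv-\bar Av\in K$. If $Av=Tv$, then $(\lambda-A)v=b-g$, so
$$
(\lambda-A)^{-1}b=v+(\lambda-A)^{-1}g\succeq v+g/\lambda .
$$
The choice of $\bar A$ forces $g=0$. Thus $v$ is a solution.

If $u\in K$ and $\lambda u\succeq Tu+b$, then $u\succeq(\lambda-A)^{-1}b$ for all $A\in\mathcal M$. This gives both extremal properties of $v$. Finally, any solution $u$ equals $(\lambda-A)^{-1}b$ for an operator $A$ with $Au=Tu$. Hence $v\preceq u\preceq v$. □

In view of (1.1) and Lemma 2, under Assumption 1 we have, uniformly in $\lambda>\rho^*$,
$$
\omega(\lambda)\asymp R_{\mathcal M}(\lambda)\stackrel{\rm def}{=}\max_{A\in\mathcal M}\|(\lambda-A)^{-1}\|. \tag{2.4}
$$

## 3 Families with a common growth rate

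In this section, $\mathcal M$ is a compact family of nonnegative $n\times n$ matrices satisfying Assumption 1 with $K=\mathbb R^n_+$. Then $(Tx)_i=\max_A(Ax)_i$. Therefore $T$ is Lipschitz, and
$$
|T^kx-T^ky|\le T^k|x-y|,\qquad x,y\ge0. \tag{3.1}
$$
For a set of indices $J$, the family $\mathcal M_J$ of principal submatrices $A_{JJ}$ also satisfies Assumption 1. To see this, use vectors supported on $J$.

The *graph* of $\mathcal M$ has an edge $i\to j$ if $A_{ij}>0$ for some $A\in\mathcal M$. Its strongly connected components are called *classes*. The following fact is well known (cf. [15]).

**Lemma 3** *If there is only one class, then $Th=\rho^*h$ for some $h>0$.*

**Proof:**
The case $\mathcal M=\{0\}$ is trivial. Otherwise every vertex has an incoming edge, so $Tx\ne0$ for nonzero $x\ge0$. Brouwer's theorem gives a nonzero $h\ge0$ with $Th=\lambda h$, $\lambda>0$. If $i\to j$ and $h_j>0$, then $h_i>0$. Hence $h>0$. We have $Ah\le\lambda h$ for all $A\in\mathcal M$, with equality for one of them. Thus $\lambda=\rho^*$. □

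The *rate* $r_i$ of an index $i$ is the largest value of $\rho^*(\mathcal M_J)$ over the classes $J$ accessible from $i$, including its own class. The common block triangular form of the matrices gives $\rho^*=\max_ir_i$.

In the rest of this section we suppose that *all rates are equal to $1$*. In particular, every vertex has an outgoing edge. For real $k\ge1$, define $v(k)\ge0$ by the equation
$$
\Big(1+\frac1k\Big)v(k)=Tv(k)+\frac1k\mathbf 1. \tag{3.2}
$$
By Lemma 2,
$$
v(k)\ge(1-z)\sum_{j\ge0}z^jA^j\mathbf 1,\qquad z=\frac k{k+1},\quad A\in\mathcal M, \tag{3.3}
$$
with equality if $Av(k)=Tv(k)$.

**Lemma 4** *There is $\gamma>0$ such that $\gamma\mathbf 1\le v(k)\le Ck^{n-1}\mathbf 1$ for all $k\ge1$. If $i\to j$, then $v_i(k)\ge c\,v_j(k)$.*

**Proof:**
By (3.2), $2v_i(k)\ge A_{ij}v_j(k)$ for every $A\in\mathcal M$. This proves the last statement.

Let $J$ be a class with $\rho^*(\mathcal M_J)=1$. Take its eigenvector $h\le\mathbf 1$ from Lemma 3 and extend it by zeros. Then $Ah\ge h$ for some $A\in\mathcal M$, and (3.3) gives $v(k)\ge h$. Every vertex has a path to such a class, so the lower bound follows.

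Finally, $v(k)=k^{-1}(1+\frac1k-A)^{-1}\mathbf 1$ for some $A\in\mathcal M$. Since $\rho(A)\le1$, we have $|\det(1+\frac1k-A)|\ge k^{-n}$. The cofactors are uniformly bounded, and Cramer's rule gives the upper bound. □

**Theorem 1** *Let all rates be equal to $1$. There is $C$ such that, for every integer $k\ge1$ and every $A\in\mathcal M$ with $Av(k)=Tv(k)$,*
$$
T^j\mathbf 1\le C\,v(k)\quad(0\le j\le k),\qquad v(k)\le C\,A^k\mathbf 1. \tag{3.4}
$$

**Proof:**
Write $v=v(k)$. Since $\mathbf 1\le v/\gamma$ and $Tv\le(1+1/k)v$, we get $T^j\mathbf 1\le3v/\gamma$ for $j\le k$.

Next, (3.2) gives
$$
Av=v+\frac{v-\mathbf 1}{k}\ge\Big(1-\frac1{\gamma k}\Big)v .
$$
As $1-t\ge4^{-t}$ on $[0,\frac12]$, we obtain $A^kv\ge4^{-1/\gamma}v$ for $k\ge2/\gamma$. For each of the finitely many remaining $k$, the vector $Av=Tv$ is strictly positive and does not depend on the choice of $A$. So $Av\ge c_kv$ with $c_k>0$. Hence $A^kv\ge cv$ for all $k$.

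Now use the equality in (3.3) and Item 2 of Lemma 1:
$$
cv\le A^kv=(1-z)\sum_{j\ge0}z^jA^{k+j}\mathbf 1\le C\Big[(1-z)\sum_{j\ge0}z^j(1+j/k)^d\Big]A^k\mathbf 1 .
$$
Split the last sum into blocks $mk\le j<(m+1)k$. Since $z^k\le\frac12$ and $k(1-z)<1$, the expression in brackets is at most $\sum_{m\ge0}2^{-m}(m+2)^d$. This number does not depend on $k$ or $A$. □

## 4 Extension to arbitrary product families

We keep the matrix setting of Section 3, but now allow arbitrary rates. If $i\to j$, then $r_i\ge r_j$. If $r_i=0$, then no cycle is accessible from $i$ (see the proof of Lemma 3). In that case $(T^kx)_i=0$ for all $k\ge n$.

A *level* is a nonempty set of the form $I=\{i:r_i=r\}$ with $r>0$. A path from $i\in I$ to a class $J$ with $\rho^*(\mathcal M_J)=r$ stays in $I$. Hence all rates of the family $r^{-1}\mathcal M_I$ are equal to $1$. Denote by $T_I$ its map $T$ and by $v^I(k)$ its solution of (3.2). Put $v_i(k)=v^I_i(k)$ for $i\in I$, and $v_i(k)=0$ if $r_i=0$.

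**Lemma 5** *Fix $x>0$ and a level $I$ with rate $r$. Put $\xi(k)=r^{-k}(T^kx)_I$. There is $\theta\in(0,1)$ such that*
$$
T_I\xi(k)\le\xi(k+1)\le T_I\xi(k)+C\theta^k\mathbf 1,\qquad k\ge0. \tag{4.1}
$$
*Moreover, $\xi(k)\asymp v^I(k)$ for $k\ge1$.*

**Proof:**
We use induction over the levels in increasing order of rates. The left inequality in (4.1) follows from nonnegativity. Outside $I$, a row with index in $I$ has nonzero entries only in columns $j$ with $r_j<r$. For these $j$, the sequence $r^{-k}(T^kx)_j$ decays geometrically. This is clear if $r_j=0$, and otherwise it follows from the induction hypothesis and Lemma 4. Thus (4.1) holds.

By monotonicity and subadditivity,
$$
T_I^kx_I\le\xi(k)\le T_I^kx_I+C\sum_{j=0}^{k-1}\theta^j\,T_I^{k-1-j}\mathbf 1 .
$$
By Theorem 1, both sides are comparable to $v^I(k)$. □

**Theorem 2** *Let a compact family $\mathcal M$ of nonnegative $n\times n$ matrices satisfy Assumption 1. For every $k\ge n$ there is $A_k\in\mathcal M$ such that*
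$$
c\,r_i^kv_i(k)\le(A_k^k\mathbf 1)_i\le(T^k\mathbf 1)_i\le C\,r_i^kv_i(k),\qquad i=1,\dots,n. \tag{4.2}
$$
*If $\rho=\rho^*>0$, then $S^*(k)\asymp P^*(k)\asymp k^{-1}\rho^kR_{\mathcal M}(\rho+\rho/k)$ for $k\ge1$.*

**Proof:**
The upper bound in (4.2) follows from Lemma 5. For the lower bound we need one matrix that is optimal on all levels.

Fix $k$, and number the levels $I_1,\dots,I_m$ in decreasing order of rates. Let $x^\varepsilon$ be equal to $\varepsilon^lv^{I_l}(k)$ on $I_l$, and to zero outside the levels. Choose $A^\varepsilon\in\mathcal M$ with $A^\varepsilon x^\varepsilon=Tx^\varepsilon$. There are no edges from $I_l$ to the preceding levels. So, as $\varepsilon\downarrow0$,
$$
\varepsilon^{-l}(Ax^\varepsilon)_{I_l}=A_{I_lI_l}v^{I_l}(k)+O(\varepsilon)
$$
uniformly in $A\in\mathcal M$. Hence a limit point $A_k$ of $A^\varepsilon$ satisfies $(A_k)_{II}v^I(k)=rT_Iv^I(k)$ on every level $I$, where $r$ is its rate. By Theorem 1,
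$$
(A_k^k\mathbf 1)_I\ge\big((A_k)_{II}\big)^k\mathbf 1\ge c\,r^kv^I(k).
$$
This proves (4.2).

Let $\rho>0$, let $I$ be the level with rate $\rho$, and let $J$ be its complement. By (4.2) and Lemma 4,
$$
S^*(k)\asymp P^*(k)\asymp\rho^k\|v^I(k)\| .
$$
The values $k<n$ are absorbed in the constants, since all three quantities are positive.

Put $\lambda=\rho+\rho/k$. Lemma 2 gives $R_{\mathcal M_I}(\lambda)=(k/\rho)\|v^I(k)\|$, which is bounded away from zero. All matrices of $\mathcal M$ are block triangular with respect to $(I,J)$. If $J\neq\emptyset$, then $\rho^*(\mathcal M_J)<\rho$, so the resolvents of the blocks $A_{JJ}$ are uniformly bounded on $[\rho,2\rho]$. The formula for the inverse of a block triangular matrix now gives $R_{\mathcal M}(\lambda)\asymp R_{\mathcal M_I}(\lambda)$. □

When the rows are independent, no limit is needed to find $A_k$. For each level, $v^I(k)$ is the solution of a convex problem by Lemma 2. The $i$th row, $i\in I$, is then chosen to maximize $\sum_{j\in I}A_{ij}v^I_j(k)$.

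We now return to an arbitrary cone $K$ and prove the main result.

**Theorem 3** *Let $\mathcal M$ be a product family (2.1) with $\rho=\rho^*>0$. There is $C$ such that for every $k>N$ some $A_k\in\mathcal M$ satisfies*
$$
\Pi e\preceq C\,A_k^ke\qquad\forall\,\Pi\in\mathcal M^k. \tag{4.3}
$$
*Moreover, for $k\ge1$,*
$$
S^*(k)\asymp P^*(k)\asymp\frac{\rho^k}{k}\,\omega\Big(\rho+\frac\rho k\Big). \tag{4.4}
$$

**Proof:**
The matrices $FB=(\langle F_i,B_j\rangle)_{i,j}$ form a compact family $\mathcal N$ of nonnegative $N\times N$ matrices with independent rows. Since $\rho(FB)=\rho(BF)$, we have $\rho^*(\mathcal N)=\rho$. In this proof, $T$ denotes the map of $\mathcal N$.

By (4.2), the vectors $T^N\mathbf 1$ and $T^{N+1}\mathbf 1$ have the same support, so they are comparable. Applying powers of $T$, we get
$$
T^{k-1}\mathbf 1\asymp T^k\mathbf 1,\qquad k>N. \tag{4.5}
$$
Let $FB$ be the matrix given by Theorem 2 for the horizon $k$, and put $A_k=BF$. For any $\Pi=BF^{(1)}\cdots BF^{(k)}$ we have
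$$
\Pi e=B(F^{(1)}B)\cdots(F^{(k-1)}B)F^{(k)}e\ \preceq\ C\,BT^{k-1}\mathbf 1\ \preceq\ C'B(FB)^k\mathbf 1=C'A_k^kB\mathbf 1 .
$$
Since $B\mathbf 1\preceq Ce$, this proves (4.3). By (1.1), it follows that $S^*(k)\asymp P^*(k)$.

The same regrouping of factors gives $S^*_{\mathcal M}(k)\le CS^*_{\mathcal N}(k-1)$ and $S^*_{\mathcal N}(k+1)\le CS^*_{\mathcal M}(k)$. By (4.5), $S^*_{\mathcal M}(k)\asymp S^*_{\mathcal N}(k)$.

For $\lambda\in(\rho,2\rho]$, both $R_{\mathcal M}(\lambda)$ and $R_{\mathcal N}(\lambda)$ are at least $1/\rho$. The identity
$$
\lambda(\lambda-BF)^{-1}=\mathrm{Id}+B(\lambda-FB)^{-1}F,
$$
and the same identity with $B$ and $F$ interchanged, show that $R_{\mathcal M}(\lambda)\asymp R_{\mathcal N}(\lambda)$. Now (4.4) for $k>N$ follows from Theorem 2 and (2.4). For $k\le N$, all terms of (4.4) are positive. □

By Cramer's rule, $\omega(\rho+\rho/k)$ grows at most polynomially. Thus, taking $k$th roots in (4.4), we recover the first relation in (2.2).

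## 5 Exact asymptotics for semialgebraic families

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Polyhedra, ellipsoids and sets given by linear matrix inequalities are of this kind. For such families the two-sided bounds can be turned into limits. We use two known facts.

**(A)** Functions defined from semialgebraic data by first-order formulas are semialgebraic. A positive semialgebraic function $f$ on a half-line has, for large $m$, a convergent Puiseux expansion $f(m)=c\,m^\alpha\psi(m^{-1/d})$. Here $c>0$, $\alpha\in\mathbb Q$, $d$ is a positive integer, and $\psi$ is analytic at zero with $\psi(0)=1$ (see [3]). In particular,
$$
f(m+1)/f(m)=1+\alpha/m+O(m^{-1-1/d}). \tag{5.1}
$$

**(B)** For every $n$ there is an integer $p\ge1$ with the following property. Let $f:\mathbb R^l\to\mathbb R^l$, $l\le n$, be nonexpansive in the maximum norm and have a bounded orbit. Then $f^{pm}(y)$ converges as $m\to\infty$ for every $y$ (see [11], [9] and [8, Chapter 4]).

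**Theorem 4** *Let a compact semialgebraic family of nonnegative $n\times n$ matrices satisfy Assumption 1, and let $p$ be as in (B). For every $i$ with $r_i>0$ there is a rational $\alpha_i\in[0,n-1]$ such that, for every $x>0$, the ratio*
$$
\frac{(T^kx)_i}{k^{\alpha_i}r_i^k}
$$
*has a finite positive limit as $k\to\infty$ in each residue class modulo $p$.*

**Proof:**
Fix a level $I$. All vectors and edges below belong to this level. By (A) and Lemma 4, $v_i(k)\asymp k^{\alpha_i}$ with a rational $\alpha_i\in[0,n-1]$. By Theorem 1 and Lemma 5,
$$
(T_I^k\mathbf 1)_i\asymp\xi_i(k)\asymp k^{\alpha_i}. \tag{5.2}
$$
Put $I_0=\{i\in I:\alpha_i=0\}$ and $I_+=I\setminus I_0$. By Lemma 4, no edge goes from $I_0$ to $I_+$. On a class with no edges to other classes, $T_I^k\mathbf 1$ is bounded by Lemma 3, so this class lies in $I_0$. Since every vertex has an outgoing edge, it has a walk to $I_0$ of any prescribed length $\ell\ge n$.

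Put $G=T_I^p$. Fix a residue $a$ and put $\zeta(m)=\xi(pm+a)$. Since $T_I$ is Lipschitz, (4.1) gives
$$
\|\zeta(m+1)-G\zeta(m)\|\le C\theta^m. \tag{5.3}
$$

*Step 1: the bounded coordinates.* The $I_0$-part of $T_Iy$ depends only on $y_{I_0}$. Denote the resulting map by $T_0$. It is monotone and homogeneous, and it preserves strict positivity. Hence $f=\ln\circ\,T_0\circ\exp$ is nonexpansive in the maximum norm. By (5.2), it has a bounded orbit.

Put $y(m)=\ln\zeta_{I_0}(m)$. By (5.2) and (5.3), $\|y(m+1)-f^p(y(m))\|\le C\theta^m$. Nonexpansiveness gives
$$
\|y(m+j)-f^{pj}(y(m))\|\le C'\theta^m,\qquad j\ge0.
$$
By (B), the sequence $y(m)$ is therefore Cauchy. Thus $\zeta_{I_0}(m)\to h$, where $h>0$ and $T_0^ph=h$. If $I_+$ is empty, we are done.

*Step 2: an approximate trajectory.* Fix positive numbers $\beta_i$, $i\in I_+$. For real $m\ge1$, consider the system
$$
u_{I_0}=h,\qquad u_i=\frac{(Gu)_i}{1+\beta_i/m}\quad(i\in I_+). \tag{5.4}
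$$
We claim that it has a least nonnegative solution $u^\beta(m)$, and that $u_i^\beta(m)\asymp m^{\alpha_i}$.

Choose $\kappa\ge1$ such that $(1+\frac1{\kappa m})^p\le1+\min_i\beta_i/m$ for all $m\ge1$. By Lemma 4, there is $C$ such that $\bar u=Cv^I(\kappa m)$ satisfies $\bar u_{I_0}\ge h$ for all $m$. By (3.2), $(G\bar u)_i\le(1+\beta_i/m)\bar u_i$ on $I_+$. Iterate the right-hand side of (5.4), starting from the vector $(h,0)$. The iterates are nondecreasing and stay below $\bar u$. Their limit is the least nonnegative solution $u$, and $u_i\le Cm^{\alpha_i}$.

For the lower bound, put $b=\max_i\beta_i$. Then $Gu\le(1+b/m)u$, so
$$
u\ge(1+b)^{-n}G^n(h,0)\ge c\mathbf 1 .
$$
The last inequality holds because every vertex has a walk of length $pn$ to $I_0$. Consequently $u\ge c\exp(-b)\,G^{\lfloor m\rfloor}\mathbf 1$, and (5.2) proves the claim.

The function $u^\beta(m)$ is semialgebraic. So its $i$th coordinate satisfies (5.1) with the exponent $\alpha_i$, whatever $\beta$ is. Choose $0<\eta<\min_{i\in I_+}\alpha_i$. Let $u(m)$ be the least solution for $\beta_i=\alpha_i$, and let $\tilde u(m)$ be the least solution for $\beta_i=\alpha_i-\eta$. Define $w(m)=m^{-\eta}\tilde u(m)$ on $I_+$ and $w(m)=0$ on $I_0$. By (5.1), (5.3) and (5.4), there is a summable sequence $\varepsilon_m\ge0$ such that, for large $m$,
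$$
\begin{aligned}
|Gu(m)-u(m+1)|&\le\varepsilon_mu(m+1),\\
|G\zeta(m)-\zeta(m+1)|&\le\varepsilon_mu(m+1),\\
Gw(m)&\le(1+\varepsilon_m)w(m+1).
\end{aligned} \tag{5.5}
$$
For the last line we used $Gw(m)\le m^{-\eta}G\tilde u(m)$ on $I_+$ and $Gw(m)=0$ on $I_0$.

*Step 3: convergence.* Put $\Delta(m)=|\zeta(m)-u(m)|$. By (3.1) and (5.5),
$$
\Delta(m+1)\le G\Delta(m)+2\varepsilon_mu(m+1).
$$
Given $\varepsilon>0$, choose a large $m_0$ such that $\sum_{m\ge m_0}\varepsilon_m\le\varepsilon$ and $\Delta_{I_0}(m_0)\le\varepsilon h$. Then
$$
\Delta(m)\le a_mu(m)+b_mw(m)
$$
holds at $m=m_0$ with $a_{m_0}=\varepsilon$ and some finite $b_{m_0}$. By sublinearity of $G$ and (5.5), it holds for all $m\ge m_0$, with
$$
a_{m+1}=(1+\varepsilon_m)a_m+2\varepsilon_m,\qquad b_{m+1}=(1+\varepsilon_m)b_m .
$$
Here $a_m\le3\varepsilon\exp(\varepsilon)$, the sequence $b_m$ is bounded, and $w_i(m)/u_i(m)\to0$. As $\varepsilon$ is arbitrary, $\zeta_i(m)/u_i(m)\to1$. By (A), $u_i(m)/m^{\alpha_i}$ has a finite positive limit. □

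**Corollary 1** *Let $\mathcal M$ be a product family (2.1) with semialgebraic uncertainty sets and $\rho=\rho^*>0$. There are a rational $\alpha\in[0,N-1]$ and a positive periodic sequence $c_k$ such that*
$$
\max_{\Pi\in\mathcal M^k}\langle e_*,\Pi e\rangle=(c_k+o(1))\,k^\alpha\rho^k .
$$
*In particular, $S^*(k)\asymp k^\alpha\rho^k$.*

**Proof:**
Indices with $\mathcal F_j=\{0\}$ can be deleted. Then $x_j=\max_{F_j\in\mathcal F_j}\langle F_j,e\rangle$ is positive for all $j$. The maximum in question equals $\sum_j\langle e_*,B_j\rangle(T^{k-1}x)_j$, where $T$ is the map of the semialgebraic family $\mathcal N=\{FB\}$. Apply Theorem 4 and keep the leading terms. Their rate is $\rho$ by (1.1) and (2.2). □

## 6 Examples

In this section $e_i$ denotes the $i$th coordinate row vector. The families that we construct consist of nonnegative matrices with independent rows.

### 6.1 Maximal growth

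**Example 1** *The operator $A_k$ in Theorem 3 cannot be chosen independently of $k$, and every rational $\alpha\in[0,N-1]$ occurs in Corollary 1.*

Let $N=n\ge2$ and fix a rational $a\in[0,1]$. With the convention $t^0=1$, put
$$
\mathcal F_i=\{(1-t)e_i+t^{1-a}e_{i+1}:\ 0\le t\le1\}\quad(i<n),\qquad\mathcal F_n=\{e_n\}.
$$
All rates equal $1$, and (3.2) reads
$$
v_n=1,\qquad v_i=\max_{0\le t\le1}\frac{1+kt^{1-a}v_{i+1}}{1+kt}.
$$
Taking $t=1/k$ gives $v_i\ge\frac12k^av_{i+1}$. Since $(kt)^{1-a}\le1+kt$, we also have $v_i\le1+k^av_{i+1}$. Hence $S^*(k)\asymp k^{a(n-1)}$.

Let $0<a<1$, and fix a matrix $A$ of the family, with parameters $t_i$. The vectors $y(k)=A^k\mathbf 1$ satisfy $y_i(k+1)=(1-t_i)y_i(k)+t_i^{1-a}y_{i+1}(k)$. If $t_i=0$, then $y_i$ is constant. If $t_i>0$, then $y_i$ is bounded whenever $y_{i+1}$ is. So every single matrix has bounded powers, although the products are unbounded.

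**Example 2** *The constant in Theorem 3 cannot be bounded in terms of the dimension, even as $k\to\infty$.*

Let $\mathcal F_1=\{(1,0),(0,M)\}$ with $M\ge1$, and $\mathcal F_2=\{(0,0)\}$. The two matrices $A,A'$ of this family satisfy $A^2=A$, $(A')^2=0$ and $AA'=A'$. Thus $P^*(k)=1$ and $S^*(k)\ge M$ for all $k\ge2$.

### 6.2 Minimal growth

In view of (2.2) and the results for finite families [4], one could expect $S_*(k)\asymp P_*(k)$. This fails by almost the largest possible factor.

**Theorem 5**

1. *For every product family (2.1) with $\dim E=n$ and $\rho_*>0$, we have $P_*(k)\le Ck^{n-1}S_*(k)$.*

2. *For every $n\ge2$ and $\varepsilon>0$ there is a product family of nonnegative $n\times n$ matrices, with convex semialgebraic uncertainty sets and $\rho_*=1$, such that*
$$
S_*(k)\le C,\qquad P_*(k)\ge c\,k^{n-1-\varepsilon},\qquad k\ge1 .
$$

**Proof:**
The sequence $S_*(k)$ is submultiplicative, so (2.2) gives $S_*(k)\ge\rho_*^k$. The Jordan form of an operator with spectral radius $\rho_*$ gives $P_*(k)\le Ck^{n-1}\rho_*^k$. This proves Item 1.

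For Item 2, take a rational $\delta\in(0,1)$ with $\delta(n-1)\le\varepsilon$. Put $e_{n+1}=0$, $\mathcal F_1=\{e_1+e_2\}$, and
$$
\mathcal F_i=\Big\{g\,e_1+(1-t)e_i+e_{i+1}:\ 0\le t\le\tfrac12,\ \ t^{i+\delta}\le g\le1\Big\},\qquad 2\le i\le n.
$$
These sets are compact, convex and semialgebraic. Every matrix has $A_{11}=1$, and the choice $t=g=0$ in all rows gives a unipotent matrix. Hence $\rho_*=1$.

*Products.* Let $A(\tau)$ be the matrix with $t=\tau$ and $g=\tau^{i+\delta}$ in each row $i\ge2$. Define $c_{n+1}=0$ and $c_i=2(1+c_{i+1})$ for $i=n,\dots,2$. Consider the vector $y(\tau)$ with $y_1=1$ and $y_i=c_i\tau^{i-1+\delta}$ for $i\ge2$. Then
$$
(A(\tau)y(\tau))_1=1+c_2\tau^{1+\delta},\qquad (A(\tau)y(\tau))_i=(1-\tau/2)\,y_i(\tau)\quad(i\ge2).
$$
Take $\tau_j=2n/(j+4n)\le\frac12$, $j\ge0$. For $i\ge2$, Bernoulli's inequality gives
$$
\frac{y_i(\tau_{j+1})}{y_i(\tau_j)}\ge\Big(1-\frac1{j+4n+1}\Big)^n\ge1-\frac{\tau_j}2 .
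$$
Therefore
$$
A(\tau_j)y(\tau_j)\le(1+c_2\tau_j^{1+\delta})\,y(\tau_{j+1}).
$$
The series $\sum_j\tau_j^{1+\delta}$ converges, and $0<y(\tau_j)\le y(\tau_0)$. So the products $A(\tau_{k-1})\cdots A(\tau_0)$ are bounded.

*Powers.* Take any matrix $A$ of the family. Let $t$ be the largest of the parameters $t$ of its rows, attained in row $i\ge2$. We consider two cases.

Suppose first that $t\le k^{\delta-1}$, and put $m=\lfloor k^{1-\delta}\rfloor$. The diagonal entries of $A$ are at least $1-t$, its superdiagonal entries equal $1$, and $A_{11}=1$. Since $tm\le1$,
$$
\|A^k\|\ge(A^k)_{1n}\ge(A^m)_{1n}\ge\binom m{n-1}(1-t)^m\ge\frac14\binom m{n-1}.
$$

Suppose now that $t>k^{\delta-1}$, and put $\mu=2^{-n}t^{1+\delta}\le t$. Define $x_1=1$, $x_l=\mu(2t)^{l-2}$ for $2\le l\le i$, and $x_l=0$ for $l>i$. Then $(Ax)_1=1+\mu$. We have $x_{l+1}=2tx_l$ for $2\le l<i$, and $t^{i+\delta}\ge2tx_i$. Hence $(Ax)_l\ge(1+t)x_l$ for $2\le l\le i$. Thus $Ax\ge(1+\mu)x$, and
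$$
\|A^k\|\ge(1+\mu)^k\ge2^{\mu k},\qquad\text{where}\quad\mu k>2^{-n}k^{\delta^2}.
$$

In both cases $\|A^k\|\ge c\,k^{(1-\delta)(n-1)}$ for large $k$, uniformly in $A$. For the remaining $k$, use $\|A^k\|\ge1$. □
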